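# Sound Reduction of Decision Diagrams via Cheapest Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract** The near-optimal solutions of an integer program can be stored in a sound decision diagram, which may also contain solutions that are too costly to matter. Serra and Hooker showed that, for a fixed variable ordering, such a diagram is smallest exactly when it has no unused nodes or arcs and admits no "sound reduction." We give a short, self-contained proof. Following a cheapest path to each node in any competing diagram yields an injection on both nodes and arcs. The theorem is stated for separable arc weights, as in integer linear programming. The original proof tacitly relies on a convention of this kind, and we show that the statement fails without one. The same argument handles arbitrary objective functions if a reduction may shift arc weights and the extra paths need only exceed the cost threshold.

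**Keywords** decision diagrams · integer programming · sound reduction · cover automata

## 1 Introduction

The user of an optimization model frequently wants to know what can be achieved at a cost slightly above the optimum. A decision diagram answers such questions by storing solutions as paths in a layered graph. Because an expensive path is easy to recognize and ignore, the diagram has to be correct only up to a cost threshold. A diagram with this property is called *sound*, and it can be smaller than an exact one.

Consider, for instance,

$$\min\{x_1+x_2 \mid x_1+x_2\le 1,\ \ x_1,x_2\in\{0,1\}\}. \tag{1}$$

The solutions within 1 of the optimum are 00, 01 and 10. An exact diagram needs two middle nodes: a node $v$ reached by $x_1=0$, which allows both values of $x_2$, and a node $u$ reached by $x_1=1$, which allows only $x_2=0$. If the arc into $u$ is redirected to $v$, then $u$ can be discarded. The only new path is 11, whose cost of 2 exceeds the threshold. This step is a *sound reduction*.

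The main theorem of Serra and Hooker [9, Theorem 3] says that local steps of this kind suffice. For a fixed variable ordering, a sound diagram has the fewest nodes and arcs precisely when no part of it is unused and no sound reduction applies. The weights are understood here to be *separable*, meaning that the weight of an arc depends only on the variable and value it represents.

Our purpose is to give a simpler proof. Take a cheapest path to a node $u$, and follow its labels in another sound diagram to a node $u'$. Then $u$ and $u'$ allow the same continuations within the budget that remains at $u$. If two nodes were sent to the same $u'$, they would agree within the smaller of their two budgets, and one could be reduced into the other. The map $u\mapsto u'$ is therefore injective.

Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 contains the whole proof. Section 5, which that proof does not need, explains the role of separability and treats general weights.

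## 2 Related Work

Bryant [1] showed that, for a fixed ordering, a Boolean function has a unique reduced diagram. Hooker [7] obtained a counterpart for weighted diagrams with canonical arc costs. Sound diagrams are due to Hadžić and Hooker [6]. Sound reduction and the theorem considered here are due to Serra and Hooker [9], whose proof is the only one we know. Our comparisons and statement numbers refer to their manuscript of May 2017.

That proof attaches to each node its set of near-optimal continuations. Its Lemma 3 shows that these sets are distinct within a layer of a sound-reduced diagram. Its Lemma 4, which contains most of the work, shows that each such set in a minimal sound-reduced diagram reappears in every sound diagram. This requires passing to the second diagram, finding a cheaper path there, carrying that path back, and checking two reduction conditions by separate arguments. We neither use nor reprove these lemmas. We measure budgets in the first diagram only, which removes the return trip and lets one equivalence give both reduction conditions and the arc count.

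The underlying idea comes from automata theory. Counting states by means of distinguishable words is the Myhill–Nerode method. Closest to our argument is the work of Câmpeanu, Sântean and Yu [3] on *cover automata*, which must be correct only on words up to a given length. They represent each state by a shortest word reaching it and merge states that agree within the remaining length. See [4] for an abstract treatment and [2] for a summary. We adapt this idea to layered diagrams, with cost in place of length, and count arcs as well as nodes. The weight shifts of Section 5 are in the spirit of canonical costs [7] and weight pushing [8]. None of these results is assumed below. For other uses of decision diagrams in optimization, see the survey [5].

## 3 Sound Decision Diagrams

We use the setting of [9]. The problem is

$$\min\{f(x)\mid x\in S\}, \tag{P}$$

where $S$ is a nonempty subset of a product $S_1\times\cdots\times S_n$ of finite sets. Let $z^*$ be the optimal value, fix $\Delta\ge0$, and put $B=z^*+\Delta$. A solution $x\in S$ is *$\Delta$-optimal* if $f(x)\le B$. All diagrams use the ordering $x_1,\dots,x_n$.

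A *decision diagram* $D$ has layers of nodes $U_1=\{r\},U_2,\dots,U_{n+1}=\{t\}$. Each arc runs from some $U_j$ to $U_{j+1}$ and has a label in $S_j$. No two arcs out of a node share a label. The label sequences of $r$–$u$ paths are the *prefixes* of $u$, and those of $u$–$t$ paths form the set $\mathrm{Suf}(u)$ of its *suffixes*. The diagram represents the set $\mathrm{Sol}(D)=\mathrm{Suf}(r)$. A label sequence determines at most one path from $r$. Hence, for any prefix $p$ of $u$ and any assignment $y$ to the remaining variables,

$$py\in\mathrm{Sol}(D)\iff y\in\mathrm{Suf}(u). \tag{2}$$

Arcs also have weights, which sum to $f(x)$ along the path representing $x$. The weights are *separable* if $f(x)=\sum_j f_j(x_j)$ and every arc leaving layer $j$ with label $\alpha$ has weight $f_j(\alpha)$. The $f_j$ may be any real functions; an integer linear program has $f_j(\alpha)=c_j\alpha$. We assume separable weights until Section 5. Every partial assignment $y$ then has a weight $w(y)$, whether or not it occurs in the diagram. Let $w(r,u)$ be the least weight of a prefix of $u$, or $\infty$ if there is none.

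A diagram $D$ is *sound* if

$$x\in\mathrm{Sol}(D)\iff x\in S\qquad\text{for all } x \text{ with } f(x)\le B. \tag{3}$$

A node or arc is *unused* if it lies on the path of no $\Delta$-optimal solution. A sound diagram is *minimal* if it has no unused node or arc.

## 4 Sound Reduction

Let $u$ and $v$ be distinct nodes in one layer of a sound diagram. To *reduce $u$ into $v$*, redirect to $v$ all arcs that enter $u$, keeping their labels and weights. Then delete $u$ and whatever is thereby cut off from $r$. The reduction is *sound* if it loses no $\Delta$-optimal solution and adds only solutions of cost above $B$, or equivalently, if it preserves (3). A diagram with no sound reduction is *sound-reduced*.

Say that an assignment $y$ to $x_j,\dots,x_n$ *fits* a node $u\in U_j$ if

$$w(r,u)+w(y)\le B.$$

We do not require $y$ to be a suffix of $u$. The following restatement of the definition is the test used algorithmically in [9, Section 8].

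**Lemma 1** *With separable weights, the reduction of $u$ into $v$ is sound if and only if every $y$ that fits $u$ belongs to both or neither of $\mathrm{Suf}(u)$ and $\mathrm{Suf}(v)$.*

*Proof* The solutions gained or lost are exactly those $py$ for which $p$ is a prefix of $u$ and $y$ lies in just one of $\mathrm{Suf}(u)$ and $\mathrm{Suf}(v)$. Property (3) is preserved if and only if all of them cost more than $B$. For a given $y$, the least such cost is $w(r,u)+w(y)$. □

Serra and Hooker also express sound reduction by two conditions:

- (R1) Every suffix of $u$ that ends a $\Delta$-optimal path through $u$ is a suffix of $v$.
- (R2) If the labels of a $v$–$t$ path are not a suffix of $u$, its weight plus that of any $r$–$u$ path exceeds $B$.

These are the two halves of the test in Lemma 1, so either definition may be used in the theorem.

**Theorem 1** (Serra and Hooker) *Let $D$ be a sound diagram with separable weights. Among sound diagrams with the same variable ordering, $D$ has both the fewest nodes and the fewest arcs if and only if it is minimal and sound-reduced.*

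*Proof* Deleting an unused node or arc, or performing a sound reduction, gives a smaller sound diagram. So both conditions are necessary.

Conversely, let $D$ be minimal and sound-reduced, and let $D'$ be any sound diagram. For each node $u$ of $D$, choose a cheapest prefix $p_u$. By minimality, some suffix $y$ of $u$ fits $u$. Then $p_uy$ is $\Delta$-optimal, so $p_u$ is also a prefix of a node $u'$ in the same layer of $D'$. Applying (2) and (3) in each diagram gives

$$y\in\mathrm{Suf}(u)\iff p_uy\in S\iff y\in\mathrm{Suf}(u')\qquad\text{for all $y$ that fit $u$.} \tag{4}$$

Suppose that $u'=v'$ for distinct nodes $u,v$, named so that $w(r,v)\le w(r,u)$. Any $y$ that fits $u$ also fits $v$, so (4) shows that $y\in\mathrm{Suf}(u)$ if and only if $y\in\mathrm{Suf}(v)$. By Lemma 1, the reduction of $u$ into $v$ is sound, a contradiction. Thus $u\mapsto u'$ is injective, and $D'$ has at least as many nodes as $D$.

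By minimality, each arc leaving $u$ begins a suffix that fits $u$. By (4), an arc with the same label leaves $u'$. Since the nodes $u'$ are distinct, $D'$ has at least as many arcs as $D$. □

The proof compares the two diagrams layer by layer, and it never uses the arc weights of $D'$. It also shows that the order of simplification does not affect the final size.

**Corollary 1** *Start with a sound diagram with separable weights. Perform sound reductions and delete unused nodes and arcs, in any order, until neither is possible. The result has the fewest nodes and arcs of any sound diagram with that variable ordering.*

*Proof* Each step preserves soundness and lowers the total number of nodes and arcs. The process therefore ends, and Theorem 1 applies. □

## 5 General Arc Weights

The definition of a weighted diagram in [9] constrains only the weights of complete paths. The proof of Lemma 4 there, however, gives equal weight to partial paths with equal labels, as separability guarantees. Without some such convention, both directions of the theorem fail for reduction as defined by (R1)–(R2).

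For necessity, take $f(x)=x_1x_2$, $S=\{0,1\}^2$ and $\Delta=1$. A sound diagram must represent all four solutions. The two arcs out of $r$ cannot end at the same node, since this would force $f(00)+f(11)=f(01)+f(10)$. A smallest diagram thus has two middle nodes. They have the same suffixes, so (R1)–(R2) hold, and reducing one into the other neither gains nor loses a solution.

For sufficiency, take the exact diagram for (1), with $B=1$, and move the unit weight on the arc into $u$ to the arc out of $u$. The weights of complete paths are unchanged, and the diagram is minimal. Reducing $v$ into $u$ loses 01 and violates (R1). Reducing $u$ into $v$ gives the new path 11 weight 1 and violates (R2). Yet a sound diagram with one middle node exists.

Two adjustments give a theorem for arbitrary $f$. First, we stop prescribing the exact weight of paths above the threshold. For a diagram with any real arc weights, let $W(x)$ be the weight of the path representing $x$, or $\infty$ if there is none. Put $[a]=a$ if $a\le B$, and $[a]=\infty$ otherwise. Call the diagram *cost-sound* if $[W(x)]$ equals $f(x)$ for $\Delta$-optimal $x$ and equals $\infty$ for all other $x$. Every sound diagram in the sense of [9] is cost-sound. Minimality is defined as before.

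Second, we allow a *shifted reduction*. This reduces $u$ into $v$ and adds a common constant to the weights of the redirected arcs, provided that the result is cost-sound.

**Theorem 2** *Let $f$ be any real function, and let $D$ be cost-sound. Among cost-sound diagrams with the same variable ordering, $D$ has both the fewest nodes and the fewest arcs if and only if it is minimal and has no shifted reduction.*

*Proof* Necessity follows as in Theorem 1. For sufficiency, let $D'$ be cost-sound. Write $w,W$ for prefix and solution weights in $D$, and $w',W'$ for those in $D'$, so that $[W(x)]=[W'(x)]$ for all $x$. Let $p_u$ be a cheapest prefix of $u$ in $D$. A $\Delta$-optimal path through $u$ remains $\Delta$-optimal when its prefix is replaced by $p_u$, because its weight does not increase. By minimality, $p_u$ therefore leads in $D'$ to a node $u'$, and every label leaving $u$ also leaves $u'$. It remains to prove that $u\mapsto u'$ is injective.

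Suppose that $u'=v'$ for distinct nodes $u,v$, named so that $d=w'(p_u)-w'(p_v)\ge0$. Note that

$$[a]=[b]\ \text{ and }\ e\ge0\quad\Longrightarrow\quad[a+e]=[b+e]. \tag{5}$$

Hence, for every $y$,

$$[W(p_uy)]=[W'(p_uy)]=[W'(p_vy)+d]=[W(p_vy)+d]. \tag{6}$$

Reduce $u$ into $v$, adding $c=w(p_v)+d-w(p_u)$ to the redirected arcs. Only assignments $py$ with $p$ a prefix of $u$ are affected. With $e=w(p)-w(p_u)\ge0$, the weight of $py$ changes from $W(p_uy)+e$ to $W(p_vy)+d+e$. By (5) and (6), $[W(py)]$ is unchanged. This is a shifted reduction, a contradiction. □

If $D$ and $D'$ give equal weights to equal prefixes, then $c=0$. An unshifted reduction that preserves cost-soundness satisfies (R1)–(R2), since it keeps every $\Delta$-optimal solution and gives every new solution a weight above $B$. So for any $f$, a minimal sound diagram in which no pair satisfies (R1)–(R2) is no larger than any sound diagram that agrees with it on the weights of common prefixes. This covers the remaining cases in which the transfer of weights in [9, Lemma 4] holds.

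## 6 Conclusion

For separable weights, the theorem of Serra and Hooker follows from one equivalence: a node and its image under a cheapest prefix have the same suffixes within the remaining budget. The same map handles arbitrary objectives, for cost-sound diagrams and shifted reductions.

The argument depends on the fact that, of two budgets, one is no larger than the other. This fails when several objectives have separate thresholds, and it would be interesting to know what replaces sound reduction in that setting.
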